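# Functional conditional volatility with two semi-metrics and missing responses: minimax exponents for independent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heteroscedastic scalar-on-function regression, the mean and the conditional variance may be smooth for two different semi-metrics. We determine, up to logarithmic factors, how accurately the variance can then be estimated when responses are missing. We assume independent observations, small-ball probabilities of orders $u^{D_1}$ and $u^{D_2}$, a design density bounded above and below, bounded fourth moments, and Hölder exponents $\alpha,\beta\le1$. Among $n$ curves, each response is observed with probability of order $N/n$, where $N$ is at least a power of $n$. Put $a=D_1/\alpha$ and $b=D_2/\beta$.

If the observation probability is unknown, the minimax rate is $N^{-1/(2+b)}\vee N^{-2/(2+b+a/2)}$, however the semi-metrics are related. If it is constant and the design density is unknown, curves without a response cannot improve this rate while $n\le N^{a/(2+b+a/2)}$. For projection semi-metrics we also find the rate beyond this threshold, where the term $(nN^2)^{-1/(2+b+a)}$ appears, and the rate for a known design. In that case we obtain necessary and sufficient conditions for imputation to improve the exponent and, under a known design, for an arbitrarily small fixed fraction of missing responses to worsen it.

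## 1. Introduction

The volatility of a daily return is often modeled as a function of an intraday curve. The features of the curve that move the expected return need not be those that determine its risk. Functional methods allow for this by comparing curves with one semi-metric $d_1$ for the regression operator $m$, and with another, $d_2$, for the variance operator $U$.

The usual estimator of $U$ smooths squared residuals; see Lian (2008) and Chaouch (2019). Missing responses were considered by Pérez-González et al. (2010) for a fixed design, and by Djeniah, Chaouch and Bouchentouf (2023), hereafter DCB, for ergodic functional data. DCB study an estimator based on the complete records and another based on imputation, and give the same uniform bound for both. Suppose the small-ball probabilities have orders $u^{D_1}$ and $u^{D_2}$, and $m$ and $U$ have Hölder exponents $\alpha$ and $\beta$. With the stochastic terms of their Remark 4.2 and the best bandwidths, their bound is, up to logarithms,

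$$n^{-1/(2+b)}+n^{-2/(2+a)},\qquad a=D_1/\alpha,\quad b=D_2/\beta. \tag{1.1}$$

They note that missingness leaves this bound unchanged, and argue that imputation is preferable when many responses are missing. We ask how far (1.1) can be improved, and how much any method of imputation can contribute.

Much is known when a single Euclidean metric serves both functions. For equispaced designs, Wang et al. (2008) showed that the residual-based rate of Hall and Carroll (1989) is not optimal. Random designs allow one to use unusually close pairs of covariates (Müller et al., 2003; Robins et al., 2008). Shen et al. (2020) found the resulting minimax rate for a univariate variance function. Kennedy et al. (2024) obtained a rate of the same form for treatment effects, and pointed out that their method extends the variance results to higher dimensions. For a constant variance and a rough design density, Aronow and Lopatto (2026) determined the exponent at every smoothness; see also the two-scale estimator of Dobriban et al. (2026).

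With two semi-metrics, curves that are close for $d_1$ may be far apart for $d_2$. The squared difference of their responses then measures a sum of two different variances, which must be separated. On the other hand, a local change in $U$ is harder to disguise as a change in $m$. The design and the missingness mechanism decide which effect prevails. We know of no earlier minimax analysis of this situation.

### 1.1. Contributions and organization of the paper

Our results concern independent data, polynomial small-ball probabilities and $\alpha,\beta\le1$. They are sharp up to powers of $\log n$.

Theorem 4.1 gives the minimax rate for any such pair of semi-metrics under an unknown observation probability. At a fixed missing rate, it improves on (1.1) by a power of $n$ whenever the second term of (1.1) strictly dominates. Theorem 4.2 shows that, under an unknown design density, a constant observation probability does not change this rate unless almost all responses are missing. Theorem 4.3 gives the full answer for projection semi-metrics, including a range where imputation gains a power of $n$. The main tool is a multiscale prior whose local variances telescope (Lemma 3).

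Section 2 describes the model, Section 3 the estimators, and Section 4 the results. Section 5 works out an example and Section 6 discusses limitations. The proofs follow, with two standard arguments left to the Appendix.

### 1.2. Notations

We write $L=\log n$, and $\vee,\wedge$ for maximum and minimum. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed parameters of the model. The sample size is always taken large enough. A probability is *negligible* if it is $o(n^{-K})$ for every $K$, uniformly over the model. The Frobenius norm is $\|\cdot\|_F$.

## 2. Settings

### 2.1. Model

Let $(X_t,Y_t,\delta_t)$, $1\le t\le n$, be independent copies of $(X,Y,\delta)$, where

$$Y=m(X)+\sqrt{U(X)}\,\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,\quad \mathbb E(\varepsilon^2\mid X)=1.$$

The curve $X$ takes values in a set $\mathcal E$ and has density $f$ with respect to a fixed probability measure $\mu$.

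### 2.2. Missing at random assumption

We observe the *records* $O_t=(X_t,\delta_t,\delta_tY_t)$, where $\delta_t\in\{0,1\}$. A record is *complete* if $\delta_t=1$. Responses are missing at random (MAR), so $\mathbb P(\delta=1\mid X,Y)=\pi(X)$. They are missing completely at random (MCAR) if $\pi$ is constant. For two independent records,

$$\mathbb E\{(Y-Y')^2\mid X,X',\delta,\delta'\}=U(X)+U(X')+\{m(X)-m(X')\}^2. \tag{2.1}$$

### 2.3. Semi-metrics: definition and examples

Let $d_1,d_2$ be measurable semi-metrics on $\mathcal E$, satisfying the triangle inequality and bounded by one. Their closed balls are $B_k(x,u)$.

**Definition 2.1.** The pair $(d_1,d_2)$ has *dimensions* $D_1,D_2>0$ if $\mu(B_k(x,u))\asymp u^{D_k}$ uniformly in $x\in\mathcal E$ and $0<u\le1$, for $k=1,2$.

This is a uniform version of the fractal-type condition of Ferraty and Vieu (2006). It says nothing about intersections of $d_1$-balls with $d_2$-balls.

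Let $\mathcal Q_k(u)$ be the Voronoi partition of a maximal $u$-separated set for $d_k$, with ties broken in a fixed order. Its cells have $d_k$-diameter at most $2u$ and mass of order $u^{D_k}$.

**Example 2.1 (projection semi-metrics).** Suppose each curve has scores $(x^1,\dots,x^D)\in[0,1)^D$ that are uniform under $\mu$. They could be rescaled coefficients in a fixed basis of principal components. For nonempty index sets $I_1,I_2$, put

$$d_k(x,x')=\max_{i\in I_k}|x^i-x'^i|,\qquad D_k=|I_k|,\qquad D_0=|I_1\cap I_2|.$$

When $u$ is a power of $1/2$, we take $\mathcal Q_k(u)$ to be the dyadic cubes of side $u$ in the scores $I_k$. A *slab* of side $u$ is a dyadic cube in the shared scores $I_1\cap I_2$. If $D_0=0$, the only slab is $\mathcal E$.

## 3. Definition of the estimators

Let $p$ be the order of $\pi$, and let $\Delta$ be a target accuracy. Choose powers of $1/2$, denoted $h$ and $r$, with $h^\beta\asymp r^{2\alpha}\asymp\Delta$. Set

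$$k_s(x,x')=s^{-D_1}\mathbf 1\{x,x'\text{ lie in the same cell of }\mathcal Q_1(s)\}.$$

Expectations are estimated by medians of means (Nemirovsky and Yudin, 1983). Put $M=\lceil L^2\rceil$. Split the sample into folds $0,\dots,M$, each fold into $M$ blocks, and each block into three groups of equal size $n_1\asymp n/L^4$. In each block, average a function $F(O,O',O'')$ over all choices of one record per group. The median of these averages in fold $k$ is denoted $\widehat{\mathbb E}_kF$. A ratio with zero denominator is set to zero.

### 3.1. Complete-pair estimator

We construct functions $v_k$ that are constant on each $R\in\mathcal Q_2(h)$. Start from $v_0=0$ and, for $0\le k<M$, put

$$v_{k+1}(R)=\frac{v_k(R)}2+\frac{\widehat{\mathbb E}_k[G_R\{(Y-Y')^2-v_k(X')\}]}{2\,\widehat{\mathbb E}_kG_R},\qquad G_R=\frac{\delta\delta'}{p^2}\,\frac{\mathbf 1_R(X)}{\mu(R)}\,k_r(X,X'). \tag{3.1}$$

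The estimator is $\widehat U_0=v_M$. It uses only complete records. The recursion is a damped Jacobi iteration that separates the two variances in (2.1).

### 3.2. Matched imputation estimator

This estimator is for projection semi-metrics and $\pi\equiv p$. Let $r_*$ be the smallest power of $1/2$ with $nr_*^{D_1}\ge L^5$. We use the estimator only when $r_*\le r$, and put $s_*=1\wedge(r^2/r_*)$.

*Step 1: balancing.* Draw $\lfloor n/(4\Lambda)\rfloor$ cubes independently and uniformly from $\mathcal Q_1(r_*)$, where $1/\Lambda$ is a lower bound for $f$. For each draw, take the next unused record in that cube, complete or not. If there is none, return zero. The remaining steps, including the splitting, use the selected records in the order drawn.

*Step 2: imputation.* A squared difference $(Y-Y')^2$ is lent to a third curve $X''$ very close to $X$, whose own response is not needed. Start from $v_0=0$ and, for $0\le k<M$, put

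$$v_{k+1}(R)=v_k(R)+\frac{\widehat{\mathbb E}_k[G^*_R\{\mathbf 1_R(X)-\mathbf 1_R(X'')\}\{(Y-Y')^2-v_k(X)\}]}{\widehat{\mathbb E}_k[G_R^*\mathbf 1_R(X)]}, \tag{3.2}$$

where $G_R^*=p^{-2}\delta\delta'\,k_{s_*}(X,X')\,k_{r_*}(X,X'')/\mu(R)$. This recovers $U$ up to one constant on each slab of side $H_0=h\vee r_*$.

*Step 3: the constants.* For such a slab $S_0$, let $S_j\supset S_0$ be the slab of side $H_j=2^jH_0$, stopping at $H_J=h\vee r$. Put $w_j=\mathbf 1_{S_j}/\mu(S_j)$ and $s_j=1\wedge(r^2/H_j)$. Define

$$\Gamma_0(x,x')=\tfrac12w_J(x)k_r(x,x'),\qquad \Gamma_j(x,x')=(w_{j-1}-w_j)(x)\,k_{s_j}(x,x')\quad(1\le j\le J).$$

On $S_0$, the estimator is

$$\widehat U_1=v_M+\sum_{j=0}^J\widehat{\mathbb E}_M\Big[\frac{\delta\delta'}{p^2}\,\Gamma_j(X,X')\{(Y-Y')^2-v_M(X)-v_M(X')\}\Big]. \tag{3.3}$$

## 4. Assumptions and main results

Fix $\alpha,\beta,\kappa\in(0,1]$ and $\Lambda>1$. Let $p=p_n\in(0,1]$ satisfy $N:=np\ge n^\kappa$. The following assumptions hold throughout.

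**(A1)** The pair $(d_1,d_2)$ has dimensions $D_1,D_2$.

**(A2)** $\Lambda^{-1}\le f\le\Lambda$ and $p/\Lambda\le\pi\le p$.

**(A3)** $\mathbb E(\varepsilon^4\mid X)\le3\Lambda$.

**(A4)** $|m|\le\Lambda$, $0\le U\le\Lambda$, $|m(x)-m(x')|\le\Lambda d_1(x,x')^\alpha$ and $|U(x)-U(x')|\le\Lambda d_2(x,x')^\beta$.

Let $\mathcal P_{\rm MAR}$ be the class of all such laws, and $\mathcal P_{\rm MCAR}$ the subclass with $\pi\equiv p$. A superscript $\mu$ denotes the subclass with the known design $f\equiv1$.

A sequence $\rho$ is *attainable* over a class $\mathcal P$ if, for some $C$ and some estimator $\widehat U$, possibly randomized, the probability that $\sup_x|\widehat U(x)-U(x)|>L^C\rho$ is negligible. It is a *lower rate* if, for some $C$ and every $x_0\in\mathcal E$,

$$\liminf_{n\to\infty}\ \inf_{\widehat U}\ \sup_{\mathcal P}\ \mathbb P\{|\widehat U(x_0)-U(x_0)|\ge L^{-C}\rho\}\ge\tfrac12 .$$

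It is *minimax up to logarithms* if it has both properties. All our lower bounds use $\mathcal N(0,1)$ errors independent of $(X,\delta)$.

With $a=D_1/\alpha$ and $b=D_2/\beta$, define

$$\rho_0=N^{-\frac1{2+b}},\qquad \rho_1=N^{-\frac2{2+b+a/2}},\qquad \rho_2=(nN^2)^{-\frac1{2+b+a}},\qquad \gamma=\frac a{2+b+a/2}.$$

Comparing exponents gives

$$\rho_1>\rho_0\iff a>4+2b\iff\gamma>1,\qquad\quad \rho_2\ge\rho_1\iff n\le N^\gamma. \tag{4.1}$$

### 4.1. Unknown observation probability

**Theorem 4.1.** *Under (A1)–(A4), the rate $\rho_0\vee\rho_1$ is minimax up to logarithms over both $\mathcal P_{\rm MAR}$ and $\mathcal P^\mu_{\rm MAR}$. It is attained by $\widehat U_0$ with $\Delta=L^8(\rho_0\vee\rho_1)$.*

*Remark 4.1.* The term $\rho_0$ is the rate for a known mean. The bound (1.1) reaches it when $a\le2+2b$, whereas the exact condition is $a\le4+2b$. For $D_1=D_2=1$ and $p=1$, the exponent is that of Shen et al. (2020). For a fixed law, the Borel–Cantelli lemma turns the upper bound into an almost sure uniform rate.

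### 4.2. Constant observation probability

#### 4.2.1. Arbitrary semi-metrics

**Theorem 4.2.** *Under (A1)–(A4), $\rho_0\vee(\rho_1\wedge\rho_2)$ is a lower rate over $\mathcal P_{\rm MCAR}$. Hence $\rho_0\vee\rho_1$ is minimax up to logarithms over this class if $n\le N^\gamma$, and also if $p$ is fixed.*

At a fixed missing rate and with an unknown design density, no method of imputation therefore improves the exponent of $\widehat U_0$.

#### 4.2.2. Projection semi-metrics

In Example 2.1, put

$$b_0=\frac{D_0}{\beta\vee2\alpha}\le b,\qquad \rho_3=N^{-\frac2{2+b_0+a/2}}\le\rho_1 .$$

**Theorem 4.3.** *Assume (A2)–(A4) with projection semi-metrics. Up to logarithms, the minimax rate is*

1. *$\rho_0\vee\rho_3\vee(\rho_1\wedge\rho_2)$ over $\mathcal P_{\rm MCAR}$;*
2. *$\rho_0\vee\rho_3$ over $\mathcal P^\mu_{\rm MCAR}$.*

The effect of missingness is thus governed by the condition

$$a>4+2b\quad\text{and}\quad b_0<b. \tag{4.2}$$

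The second inequality holds exactly when $I_2\not\subset I_1$ or $2\alpha>\beta$. Condition (4.2) never holds when $d_1=d_2$, because $a>2b$ then forces $2\alpha<\beta$.

**Corollary 4.1.** *Consider the setting of Theorem 4.3.*

1. *Let $f\equiv1$ and $p=1$. For every $\Lambda>1$, the minimax exponent under an unknown $\pi\ge1/\Lambda$ is strictly worse than under complete observation if and only if (4.2) holds.*
2. *Let $N=n^\kappa$. Over $\mathcal P_{\rm MCAR}$, using all records gives a strictly better minimax exponent than using only the complete ones if and only if (4.2) holds and $\kappa\gamma<1$.*

*Remark 4.2.* Theorem 4.6 of DCB states an asymptotic variance proportional to $\pi(x)$ for their imputed estimator, which would decrease as data are lost. It cannot serve as a benchmark as stated. In their notation, condition (4.4) forces $n\phi_2(h_2)(\lambda_n')^2\to\infty$, while condition (4.5), used to discard the imputation error, requires this quantity to tend to zero. Our proofs use none of their results.

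## 5. An illustration with intraday curves

Take dimensions suggested by the application in DCB. Let the mean be Lipschitz in 23 scores of an hourly return curve, and the variance Lipschitz in four of them. Then $a=23$, $b=4$ and $b_0=2$. At a fixed missing rate, (1.1) gives $N^{-2/25}$. Under our assumptions, the minimax rates up to logarithms are as follows.

| Observation probability | Design density | Number of curves | Rate |
|---|---|---|---|
| unknown | known or unknown | any | $N^{-4/35}$ |
| constant | unknown | $n\le N^{46/35}$ | $N^{-4/35}$ |
| constant | unknown | $N^{46/35}\le n\le N^{54/31}$ | $(nN^2)^{-1/29}$ |
| constant | unknown | $n\ge N^{54/31}$ | $N^{-4/31}$ |
| constant | known | any | $N^{-4/31}$ |

With a known design, losing at most one response in a hundred on average, through an unknown MAR mechanism, lowers the exponent from $4/31$ to $4/35$.

## 6. Discussion and future work

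Under an unknown observation probability, the two marginal small-ball functions and the Hölder exponents determine the minimax exponent. Under a constant one, the overlap between the semi-metrics can matter too, once enough curves are available to balance the design.

We have not identified the logarithmic factors, and the estimators use the values of $\alpha,\beta,D_1,D_2$. The lower bounds apply to any class of ergodic processes containing our independent model, but the upper bounds are proved only under independence. Exponentially small ball probabilities, such as those of Brownian motion in the $L^2$ norm, are not covered. Finally, we impose no quantitative smoothness on $f$ or $\pi$. It would be useful to know how much is needed to recover the rate $\rho_0\vee\rho_3$.

## Proof of main results

In all proofs, $\Delta$ lies between two fixed negative powers of $n$. The first two lemmas are proved in the Appendix.

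**Lemma 1.** *Let $F=p^{-2}\delta\delta'\,\Gamma(X,X',X'')\,W$, where $W$ is a function of $(X,X',Y,Y')$ with $|W|\le C(1+Y^2+Y'^2)$. Suppose that, for a set $S$ and a scale $s$, either*

$$|\Gamma|\le C\,\frac{\mathbf 1_S(x)}{\mu(S)}\,k_s(x,x')\qquad\text{or}\qquad|\Gamma|\le C\,\frac{\mathbf 1_S(x)+\mathbf 1_S(x'')}{\mu(S)}\,k_s(x,x')\,k_{r_*}(x,x'').$$

*If*

$$\Delta^2\mu(S)\,(N\wedge N^2s^{D_1})\ge L^9, \tag{P.1}$$

*then $|\widehat{\mathbb E}_kF-\mathbb EF|\le\Delta$ except with negligible probability.*

The next lemma is a form of the method of two fuzzy hypotheses (Tsybakov, 2009).

**Lemma 2.** *Consider two priors, indexed by $i=0,1$, each giving mass $1-o(1)$ to $\mathcal P$, with $U(x_0)=1-i\Delta$ under prior $i$. Suppose that $(X_t,\delta_t)_{t\le n}$ and random covariance matrices $\Sigma^0\succeq I$ and $\Sigma^1$ are defined on one probability space. Suppose also that drawing the observed responses conditionally from $\mathcal N(0,\Sigma^i)$ produces the law of the data under prior $i$. If $\|\Sigma^1-\Sigma^0\|_F\to0$ in probability, then*

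$$\inf_{\widehat U}\sup_{\mathcal P}\mathbb P\{|\widehat U(x_0)-U(x_0)|\ge\Delta/2\}\ge\tfrac12-o(1).$$

In the lower bounds we use the scales $h=\Delta^{1/\beta}$ and $r=(\Delta L^{11})^{1/(2\alpha)}$, and put

$$\psi(x)=\{1-d_2(x,x_0)/h\}_+,\qquad T=\{\psi>0\},\qquad U^0=1,\qquad U^1=1-\Delta\psi.$$

Both variances satisfy (A4), and $\mu(T)\le C\Delta^b$.

**Lemma 3.** *The sequence $\rho_1\wedge(n_*N^2)^{-1/(2+b+a)}$ is a lower rate in the following two cases.*

- *Case I: the class is $\mathcal P_{\rm MCAR}$ and $n_*=n$.*
- *Case II: the class is $\mathcal P^\mu_{\rm MAR}$ and $n_*=N$.*

The idea is that curves in $T$ are sampled slightly more often where the mean fluctuates more. This replaces exactly the variance removed from $U$.

Three devices below also appear in Aronow and Lopatto (2026): a random design with the same prior under both hypotheses, a reweighting that cancels its normalizing constant, and weights whose squares sum to one. Pairs of scales with a fixed product recall the hyperbolic truncation of Robins et al. (2008). The new steps are the telescoping variances and the translation coupling, which take the place of moment matching.

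*Proof.* In Case I, let $J$ be the largest integer with $2^Jr\le1$. In Case II, let $J=0$. For $0\le j\le J$, put

$$r_j=2^{-j}r,\qquad s_j=2^jr,\qquad \sigma_j=s_j^\alpha L^{-3}.$$

Then $J\le CL$, $r_js_j=r^2$ and $\sigma_j^2\ge\Delta L^5$.

**Step 1: the mean.** For $Q\in\mathcal Q_1(u)$, let $\chi_Q(x)=\{1-d_1(x,Q)/u\}_+$. This function is $u^{-1}$-Lipschitz and equals one on $Q$. If $\chi_Q(x)>0$, then $Q\subset B_1(x,3u)$. By (A1), at most $C$ of these functions are nonzero at any point.

Take independent standard normal variables $\xi_{j,Q}$ and a real array $\theta=(\theta_{j,Q})$. Define

$$\zeta_j=\frac{\sum_{Q\in\mathcal Q_1(s_j)}\xi_{j,Q}\chi_Q}{\big(\sum_{Q\in\mathcal Q_1(s_j)}\chi_Q^2\big)^{1/2}},\qquad \tau_j=\Delta L^2\sum_{Q\in\mathcal Q_1(r_j)}\theta_{j,Q}\chi_Q,\qquad \tau_{-1}=0.$$

The covariance $K_j(x,x')$ of $\zeta_j$ equals one on the diagonal and vanishes when $d_1(x,x')>4s_j$.

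Call $\theta$ *good* if $\max|\theta_{j,Q}|\le L^2$, and $\xi$ *good* if $\max|\xi_{j,Q}|\le L$. Both arrays have polynomially many entries, so $\xi$ is good with probability $1-o(1)$. For good arrays, with $d=d_1(x,x')$,

$$|\zeta_j|\le CL,\qquad |\zeta_j(x)-\zeta_j(x')|\le CL(d/s_j)^\alpha,$$

$$|\tau_j|\le C\Delta L^4,\qquad|\tau_j(x)-\tau_j(x')|\le C\Delta L^4(d/r_j)^\alpha. \tag{P.2}$$

Here we used $1\wedge y\le y^\alpha$ and the fact that the denominator of $\zeta_j$ is at least one.

For good $\theta$, set

$$m_{\theta,\xi}=\sum_{j=0}^JA_j\zeta_j,\qquad A_j=(\sigma_j^2+\tau_j-\tau_{j-1})^{1/2}\in[\sigma_j/2,\,2\sigma_j].$$

Otherwise set $m_{\theta,\xi}=0$. When both arrays are good,

$$|A_j\zeta_j(x)-A_j\zeta_j(x')|\le C\sigma_jL\Big(\frac d{s_j}\Big)^\alpha+\frac{C\Delta L^5}{\sigma_j}\Big(\frac d{r_j}\Big)^\alpha= C(L^{-2}+L^{-3})\,d^\alpha. \tag{P.3}$$

Also $|A_j\zeta_j|\le CL^{-2}$. Summing over $j$ shows that $m_{\theta,\xi}$ satisfies (A4).

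**Step 2: the sampling mechanism.** Let $q(y)=e^{-|y|}/2$, and let $Q_j(x)$ be the cell of $\mathcal Q_1(r_j)$ containing $x$. Put

$$g_\theta(x)=\prod_{j=0}^J\frac{q\big(\theta_{j,Q_j(x)}-L^{-2}\psi(x)\big)}{q\big(\theta_{j,Q_j(x)}\big)}.$$

Since $|\log g_\theta|\le(J+1)L^{-2}\to0$, we have $\Lambda^{-1/4}\le g_\theta\le\Lambda^{1/4}$.

In Case I, take $f=g_\theta/\int g_\theta\,d\mu$ and $\pi\equiv p$. Give $\theta$ the prior density proportional to $(\int g_\theta\,d\mu)^n\prod q(\theta_{j,Q})$. Call every record *informative*.

In Case II, take $f\equiv1$ and $\pi=p\,g_\theta/\sqrt\Lambda$, and give $\theta$ the density $\prod q(\theta_{0,Q})$. Generate $\delta_t$ in two stages. First declare record $t$ informative with probability $p$, independently of everything else. Only informative records can be complete, and each is complete with probability $g_\theta(X_t)/\sqrt\Lambda$.

In both cases (A2) holds, and a record is informative with probability $n_*/n$.

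Prior 1 uses this mechanism with $(m,U)=(m_{\theta,\xi},U^1)$. Prior 0 uses the same mechanism with $(m,U)=(m_{\theta',\xi},U^0)$, where $\theta'$ is an independent array of independent variables with density $q$. Under both priors, $\xi$ is independent of the other arrays.

Let $\mathcal D$ consist of all curves, all indicators $\delta_t$ and the set of informative records. It has the same law under both priors.

**Step 3: a coupling.** Given $\mathcal D$, the entries of $\theta$ are independent. In Case I, the normalizing constants cancel and the posterior density is proportional to $\prod q(\theta_{j,Q})\prod_tg_\theta(X_t)$. In Case II, each informative record contributes $g_\theta(X_t)/\sqrt\Lambda$ or its complement, which involves only one entry.

Only informative records in $Q\cap T$ affect the posterior of $\theta_{j,Q}$. Three facts follow.

- If there is no such record, the posterior density is $q$.
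- If there is exactly one, say $t$, and it is complete, the posterior density is $q(\cdot-L^{-2}\psi(X_t))$.
- Every likelihood factor is constant on $(-\infty,-1]$ and on $[1,\infty)$. Hence $\mathbb P(|\theta_{j,Q}|>L^2\mid\mathcal D)\le e^{1-L^2}$ in all cases.

By the third fact, $\theta$ is good with probability $1-o(1)$, as is $\theta'$. Both priors therefore give mass $1-o(1)$ to the class.

The law of the data under prior 1 depends only on the joint law of $(\mathcal D,\theta)$, and under prior 0 only on that of $(\mathcal D,\theta')$. We may thus couple $\theta$ and $\theta'$ given $\mathcal D$, independently across entries. In the first situation above, take $\theta_{j,Q}=\theta'_{j,Q}$. In the second, take $\theta_{j,Q}=\theta'_{j,Q}+L^{-2}\psi(X_t)$. Otherwise take them independent. Primes on $\tau_j$ and $A_j$ will refer to $\theta'$.

Call a complete record $t$ *$j$-isolated* if no other informative record lies in $T\cap B_1(X_t,3r_j)$. For such a record, among the cells with $\chi_Q(X_t)>0$ only its own can carry a shift, and $\chi_Q(X_t)=1$ for that cell. Consequently

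$$\tau_j(X_t)=\tau'_j(X_t)+\Delta\psi(X_t). \tag{P.4}$$

A $j$-isolated record is also isolated at every larger index.

**Step 4: the covariances.** Work on the event that $\theta$ and $\theta'$ are good. After integrating out $\xi$, the observed responses are centered Gaussian. The variances telescope:

$$\Sigma^1_{tt}=1-\Delta\psi(X_t)+\sum_j\sigma_j^2+\tau_J(X_t),\qquad \Sigma^0_{tt}=1+\sum_j\sigma_j^2+\tau'_J(X_t).$$

By (P.4), they agree if $t$ is $J$-isolated. For $t\ne t'$,

$$\Sigma^1_{tt'}-\Sigma^0_{tt'}=\sum_{j=0}^JK_j(X_t,X_{t'})\{A_j(X_t)A_j(X_{t'})-A'_j(X_t)A'_j(X_{t'})\}.$$

Both products in braces are within $C\Delta L^4$ of $\sigma_j^2$. So every entry of $\Sigma^1-\Sigma^0$, including the diagonal ones, is $O(\Delta L^5)$.

If $j\ge1$ and $t$ is $(j-1)$-isolated, the shifts in $\tau_j$ and $\tau_{j-1}$ cancel, and $A_j(X_t)=A_j'(X_t)$. If $t$ is $0$-isolated and $X_t\notin T$, then $A_0(X_t)=A'_0(X_t)$. Up to exchanging $t$ and $t'$, a nonzero off-diagonal entry therefore requires one of the following:

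- (a) $X_t\in T$ and $d_1(X_t,X_{t'})\le4r$.
- (b) For some $j\le J$, an informative record $t''\notin\{t,t'\}$ has $X_{t''}\in T$ and $d_1(X_t,X_{t''})\le3r_j$, and $d_1(X_t,X_{t'})\le8s_j$.

Indeed, if the isolation of $t$ is broken by $t'$ itself, then (a) holds with the two records exchanged.

Given $\theta$, the curves and indicators of different records are independent, and $f\le\Lambda$. Apply (A1) to the $d_1$-balls and integrate last over the curve in $T$. The expected number of entries satisfying the diagonal condition, (a) or (b) is at most

$$C\mu(T)\Big\{Nn_*r_J^{D_1}+N^2r^{D_1}+N^2n_*\sum_{j=0}^J(r_js_j)^{D_1}\Big\}.$$

In Case I, $r_J\le2r^2$, so the third term dominates the first. In Case II, the first two terms are equal. Therefore

$$\mathbb E\big[\|\Sigma^1-\Sigma^0\|_F^2\,;\ \theta,\theta'\text{ good}\big]\le L^{C}N^2\Delta^{2+b}\big(\Delta^{a/2}+n_*\Delta^a\big).$$

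The exponent $C$ here depends only on $a$. The right side tends to zero if $\Delta$ is the asserted rate divided by a sufficiently high power of $L$. Since $\Sigma^0\succeq I$, Lemma 2 applies. ∎

### Proof of Theorem 4.1

*Lower bound.* Take $m=0$, $f\equiv1$ and $\pi\equiv p$, with variances $U^0$ and $U^1$. Then $\mathbb E\|\Sigma^1-\Sigma^0\|_F^2\le CN\Delta^{2+b}$. By Lemma 2 with $\Delta=\rho_0/L$, the sequence $\rho_0$ is a lower rate over $\mathcal P^\mu_{\rm MCAR}$, and hence over all four classes.

If $\rho_1>\rho_0$, then $a>4+2b$, which gives $N^{-3/(2+b+a)}\ge\rho_1$. Case II of Lemma 3 then supplies the lower rate $\rho_1$.

*Upper bound.* Write $d\nu=(f\pi/p)\,d\mu$, whose density is bounded above and below. For $R,R'\in\mathcal Q_2(h)$, put

$$\varpi(R)=\sum_{Q\in\mathcal Q_1(r)}\nu(Q\cap R)\,\nu(Q),\qquad P(R,R')=\frac1{\varpi(R)}\sum_{Q\in\mathcal Q_1(r)}\nu(Q\cap R)\,\nu(Q\cap R').$$

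Then $\varpi(R)\asymp r^{D_1}h^{D_2}$ and $\mathbb EG_R\asymp1$.

The matrix $P$ is stochastic, and $(\varpi(R)P(R,R'))$ is a Gram matrix. Thus $P$ is self-adjoint in $\ell^2(\varpi)$, with spectrum in $[0,1]$. The matrix $V=(I-P)/2$ has norm at most $1$ on $\ell^\infty$ and at most $1/2$ on $\ell^2(\varpi)$. As the weights $\varpi(R)$ are comparable, every vector $e$ satisfies

$$\|V^ke\|_\infty\le\big(1\wedge Ch^{-D_2/2}2^{-k}\big)\|e\|_\infty. \tag{P.5}$$

Let $u(R)$ be the value of $U$ at some point of $R$. By (2.1) and (A4), for any $v$ that is constant on cells,

$$\frac{\mathbb E[G_R\{(Y-Y')^2-v(X')\}]}{\mathbb EG_R}=u(R)+\{P(u-v)\}(R)+O(\Delta).$$

Condition (P.1) holds with $S=R$ and $s=r$, since $N\Delta^{2+b}$ and $N^2\Delta^{2+b+a/2}$ are at least $L^{16}$. Fold $k$ is independent of $v_k$. So, as long as $\|v_k\|_\infty\le2\Lambda+1$, Lemma 1 applies conditionally to the numerators and denominators of (3.1). With $e_k=v_k-u$, this gives

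$$e_{k+1}=Ve_k+O(\Delta)$$

in the supremum norm, except with negligible probability.

Inductively, $\|e_k\|_\infty\le\Lambda+Ck\Delta\le\Lambda+1$, so the bound on $v_k$ persists. There are only polynomially many estimates, so the total failure probability is negligible. Finally, (P.5) gives

$$\|e_M\|_\infty\le Ch^{-D_2/2}2^{-M}+CM\Delta\le CL^2\Delta.$$

Since $U$ varies by $O(\Delta)$ on each cell, $\sup_x|\widehat U_0(x)-U(x)|\le CL^2\Delta$. ∎

### Proof of Theorem 4.2

Combine the lower rate $\rho_0$ with Case I of Lemma 3. If $n\le N^\gamma$, then (4.1) gives $\rho_1\wedge\rho_2=\rho_1$. If $p$ is fixed, then either $\rho_1\le\rho_0$, or $\gamma>1$ and $n\le N^\gamma$ for large $n$. In each case Theorem 4.1 provides the matching upper bound. ∎

### Proof of Theorem 4.3

*Lower bounds.* It remains to prove that $\rho_3$ is a lower rate over $\mathcal P^\mu_{\rm MCAR}$. Use $h,r,\sigma_0,\zeta_0$ as in Lemma 3. Let $d_0\le d_1\wedge d_2$ be the maximum distance between shared scores, with $d_0=0$ if there are none. Put $H=h\vee r$ and $\psi_0(x)=\{1-d_0(x,x_0)/H\}_+$. Compare

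$$(m,U)=(\sigma_0\zeta_0,\ 1)\qquad\text{and}\qquad(m,U)=\big((\sigma_0^2+\Delta\psi_0)^{1/2}\zeta_0,\ 1-\Delta\psi_0\big).$$

Since $H\ge h$, both variances satisfy (A4). Since $H\ge r$, the function $\Delta\psi_0$ obeys the bounds on $\tau_0$ in (P.2). By (P.3), both means satisfy (A4) when $\xi$ is good.

The two covariance matrices have the same diagonal. An off-diagonal entry differs by at most $\Delta$, and only if the two curves are within $d_1$-distance $4r$ and one of them lies in $\{\psi_0>0\}$. Hence

$$\mathbb E\|\Sigma^1-\Sigma^0\|_F^2\le C\Delta^2N^2r^{D_1}H^{D_0}\le L^CN^2\Delta^{2+b_0+a/2}.$$

Lemma 2 applies with $\Delta$ equal to $\rho_3$ divided by a sufficiently high power of $L$.

*Upper bound in part 1.* Theorem 4.1 suffices unless $a>4+2b$ and $\rho_2<\rho_1$. In that case use $\widehat U_1$ with $\Delta=L^8(\rho_0\vee\rho_2\vee\rho_3)$, and return to the notation of Section 3.

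We have $N^2\rho_2^{2+b+a/2}\le1=nN^2\rho_2^{2+b+a}$, so $n\rho_2^{a/2}\ge1$. It follows that $nr^{D_1}\ge L^{4a}/C$. Hence $r_*\le r\le s_*$, as the definition requires.

**Step 1.** Extend the data to an infinite independent sequence. The successive records in the cubes of $\mathcal Q_1(r_*)$ form independent sequences with the corresponding conditional laws. Selecting from them gives an independent sample with the same $m$, $U$ and conditional error laws, and with $\pi\equiv p$. Its design density is

$$\tilde f=f\,\mu(Q)\Big/\int_Qf\,d\mu\quad\text{on each }Q\in\mathcal Q_1(r_*).$$

Among the first $n$ records, the expected supply in a cube is at least $nr_*^{D_1}/\Lambda$. The expected demand is at most $nr_*^{D_1}/(4\Lambda)$. By Chernoff's inequality, some demand exceeds its supply with probability at most $2ne^{-L^5/C}$, which is negligible.

We may therefore work with $\tilde f\in[\Lambda^{-2},\Lambda^2]$. This density gives every cube of $\mathcal Q_1(r_*)$ exactly its $\mu$-mass. Since $\pi\equiv p$, the factor $p^{-2}\delta\delta'$ drops out of the expectations below.

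**Step 2.** Let $\lambda$ be the law of three independent curves reweighted by $k_{s_*}(X,X')k_{r_*}(X,X'')$. Dyadic partitions are nested, so exchanging $X$ and $X''$ preserves $\lambda$.

The expected denominator in (3.2) is $\mathbb P(X\in R)/\mu(R)\asymp1$. By (2.1) and the symmetry, the ratio of expectations, with $v$ in place of $v_k$, equals

$$\mathbb E_\lambda\Big[(U-v)(X)-(U-v)(X'')+\{m(X)-m(X')\}^2-\{m(X'')-m(X')\}^2\ \Big|\ X\in R\Big].$$

The difference of squares is at most $2\Lambda^2(r_*s_*)^\alpha\le C\Delta$ in absolute value. With $u$ as before and $P_*(R,R')=\lambda(X''\in R'\mid X\in R)$, the ratio is therefore $\{(I-P_*)(u-v)\}(R)+O(\Delta)$.

We check (P.1) for $S=R$ and $s=s_*$. First, $\Delta^2h^{D_2}N\ge L^{16}/C$, which suffices if $s_*=1$. If $s_*<1$, we also have

$$\Delta^2h^{D_2}N^2s_*^{D_1}\asymp L^{-5}nN^2\Delta^{2+b+a}\ge L^{11}.$$

The induction used for Theorem 4.1 now gives $u-v_{k+1}=P_*(u-v_k)+O(\Delta)$ and $\|v_{k+1}\|_\infty\le2\Lambda+1$ for all $k<M$, except with negligible probability.

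Every $R\in\mathcal Q_2(h)$ and every $Q\in\mathcal Q_1(r_*)$ lies in one slab of side $H_0$. Thus $P_*$ is block diagonal, with one block per slab. Let $\ell$ be the number of cells $R$ in a slab. If $Q$ and $R'$ lie in the same slab, then $\mu(R'\mid Q)=1/\ell$. Indeed, both sides equal $h^{D_2-D_0}$ when $r_*\le h$, and $h^{D_2}/r_*^{D_0}$ otherwise.

Given $X\in Q$, the curve $X''$ has density $\tilde f/\mu(Q)$ on $Q$. So all entries within a block of $P_*$ are at least $\Lambda^{-2}/\ell$, and $P_*$ contracts oscillation on a slab by the factor $1-\Lambda^{-2}$. On each slab of side $H_0$, the function $e=U-v_M$ thus has oscillation at most

$$\Lambda(1-\Lambda^{-2})^M+CM\Delta\le CL^2\Delta. \tag{P.6}$$

**Step 3.** Condition on $v_M$. Each $w_j$, and each kernel in (3.3), is constant on cubes of side $r_*$. Their integrals under $\tilde f$ therefore equal their integrals under $\mu$. In particular, $\mathbb Ek_s(x,X')=1$ at every scale used.

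For $1\le j\le J$ we have $H_j\le r\le s_j$, and $w_{j-1}-w_j$ has mean zero on each cube of $\mathcal Q_1(H_j)$. Hence

$$\mathbb E\Gamma_j(x,X')=(w_{j-1}-w_j)(x),\qquad \mathbb E\Gamma_j(X,x')=0.$$

Since $w_J$ is constant on cubes of side $r$, both marginals of $\Gamma_0$ equal $w_J/2$. Summing gives

$$\sum_{j=0}^J\mathbb E[\Gamma_j(X,X')\{e(X)+e(X')\}]=\mathbb E[w_0(X)e(X)]=\mathbb E[e(X)\mid X\in S_0].$$

By (2.1), it remains to bound the terms $\mathbb E[\Gamma_j(X,X')\{m(X)-m(X')\}^2]$. The term $j=0$ is $O(r^{2\alpha})$. For $j\ge1$, consider a cube of side $H_j$ inside the $s_j$-cube of $x'$. On it, the function $x\mapsto\{m(x)-m(x')\}^2$ oscillates by at most $C(H_js_j)^\alpha\le C\Delta$. The mean-zero property and $\mathbb E|\Gamma_j|\le2$ show that this term is also $O(\Delta)$.

We check (P.1) once more. All slabs used have mass at least $h^{D_2}$. For $\Gamma_0$, we have $\mu(S_J)r^{D_1}\asymp\Delta^{b_0+a/2}$. If $j\ge1$ and $s_j<1$, then $H_J=r$ and

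$$\mu(S_j)s_j^{D_1}=r^{2D_1}H_j^{D_0-D_1}\ge r^{D_0+D_1}\asymp\Delta^{b_0+a/2}.$$

So (P.1) follows from $\Delta\ge L^8(\rho_0\vee\rho_3)$. By Lemma 1, the sum in (3.3) is within $CL\Delta$ of $\mathbb E[e(X)\mid X\in S_0]$ for all slabs, except with negligible probability. Together with (P.6), this gives $\sup_x|\widehat U_1(x)-U(x)|\le CL^2\Delta$.

*Upper bound in part 2.* Create $n'=n^K$ records, for a large fixed integer $K$. At each position, with probability $n/(2n')$ insert the next real record. Otherwise insert a curve drawn from $\mu$ with no response. The real records suffice except with negligible probability.

Outside that event, the result coincides with an independent MCAR sample with $N/2$ expected responses. For $K$ large, its value of $\rho_2$ is below $\rho_0$. Apply part 1 with $\kappa/(2K)$ in place of $\kappa$. ∎

### Proof of Corollary 4.1

For part 1, the two rates are $\rho_0\vee\rho_1$ and $\rho_0\vee\rho_3$. They differ by a power of $n$ exactly when (4.2) holds.

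For part 2, the complete records of an MCAR sample can be generated from a fully observed sample of size $\lceil2N\rceil$, except with probability $o(1)$. Theorem 4.2 with $p=1$, together with Theorem 4.1, shows that their minimax rate is $\rho_0\vee\rho_1$ up to logarithms. By Theorem 4.3, the full sample gives a better exponent exactly when $\rho_1$ exceeds each of $\rho_0,\rho_3,\rho_2$ by a power of $n$. By (4.1), this is the stated condition. ∎

## Appendix

**Proof of Lemma 1.** Number the three records $1,2,3$. For a nonempty $I\subset\{1,2,3\}$, let $\Gamma_I$ be the $\mu$-integral of $|\Gamma|$ over the variables outside $I$. The hypotheses give $\|\Gamma\|_{L^1(\mu^3)}\le C$ and

$$\mu(S)\|\Gamma_I\|_\infty\le C\times\begin{cases}1,&|I|=1,\\ s^{-D_1},&I=\{1,2\}\text{ or }\{2,3\},\\ r_*^{-D_1},&I=\{1,3\},\\ (sr_*)^{-D_1},&I=\{1,2,3\}.\end{cases}$$

Under the first hypothesis on $\Gamma$, the factors $r_*^{-D_1}$ can be omitted.

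By MAR and (A2)–(A4), the variable $p^{-1}\delta(1+Y^2)$ has conditional mean at most $C$ and conditional second moment at most $C/p$, given $X$. Therefore

$$\mathbb E\big[\mathbb E(F\mid O_I)^2\big]\le Cp^{-|I\cap\{1,2\}|}\,\|\Gamma_I\|_\infty\|\Gamma\|_{L^1(\mu^3)}.$$

This bounds the covariance of two terms of a block average that share exactly the records in $I$. Such pairs form a proportion at most $n_1^{-|I|}$ of all pairs of terms. Since $n_1r_*^{D_1}\ge1$ and $n_1p\asymp N/L^4$, the variance of a block average is at most

$$\frac{CL^8}{\mu(S)}\Big(\frac1N+\frac1{N^2s^{D_1}}\Big)\le\frac{C\Delta^2}L.$$

By Chebyshev's inequality, a block errs by more than $\Delta$ with probability at most $1/8$. The median does so with probability at most $2^M8^{-M/2}=2^{-M/2}$, which is negligible. ∎

**Proof of Lemma 2.** Put $z=\|\Sigma^1-\Sigma^0\|_F$. Since $\Sigma^0\succeq I$, the eigenvalues $y_i$ of $(\Sigma^0)^{-1/2}(\Sigma^1-\Sigma^0)(\Sigma^0)^{-1/2}$ satisfy $\sum y_i^2\le z^2$. If $z\le1/2$, the Kullback–Leibler divergence between the two Gaussian laws is

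$$\tfrac12\sum_i\{y_i-\log(1+y_i)\}\le z^2/2.$$

By Pinsker's inequality, their total variation distance is at most $1\wedge2z$ for every $z$. By convexity, the distance between the two laws of the data is at most $\mathbb E(1\wedge2z)\to0$.

The errors of any test between the priors therefore sum to at least $1-o(1)$. Apply this to the test that selects whichever of $1$ and $1-\Delta$ is closer to $\widehat U(x_0)$, and discard the $o(1)$ prior mass outside $\mathcal P$. ∎
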